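# The level spacing distribution of the power-law plasma beyond the mean-field approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the one-dimensional gas with repulsion $|x|^{-\gamma}$, $0<\gamma<1$, proposed by Aronov, Kravtsov and Lerner as a model of critical level statistics. For the gas on a ring, in the thermodynamic limit and at any fixed inverse temperature $\beta>0$, we prove that the spacing density obeys
$$-\ln P(s)=\beta A_1s^{2-\gamma}+A_2s-A_3s^{\gamma}+O(s^{\gamma-\delta}),\qquad s\to\infty,$$
with $\delta=\delta(\gamma)>0$. The first term is the mean-field one. The coefficients $A_2$ and $A_3$ are explicit integrals involving the free energy of the uniform gas, and $A_3>0$. The proof constructs uniform gases of all densities from one Brownian motion and glues them together site by site.

---

The levels of a random matrix behave as a one-dimensional gas with logarithmic repulsion. Dyson [1] used this picture to estimate the probability of a large gap $s$. In its logarithm he found an electrostatic term proportional to $s^2$, and a linear correction due to the local free energy. Both terms are now proved for all $\beta$, together with the power-law prefactor [2] and the constant [3,4]. The proofs use identities special to the logarithm.

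Aronov, Kravtsov and Lerner [5] proposed the repulsion $g(x)=|x|^{-\gamma}$, $0<\gamma<1$, for the levels at the mobility edge. In the mean-field approximation they obtained $-\ln P(s)\propto s^{2-\gamma}$, and the approach was developed in [6]. Later work indicates that the Anderson transition itself has a different tail (see [7]). Our results concern only the gas, now called the long-range Riesz gas.

Consider $N$ such particles on a ring of length $N$, with periodized interaction. Boursier [8, Theorem 4] proved that for every $\beta>0$ the joint law of finitely many consecutive spacings converges as $N\to\infty$ (her $\beta$ is half of ours). She also gave an exponential bound on the tail [8, Lemma 2.1]. For confined gases with a bounded density profile, the free energy beyond mean field was found by Leblé and Serfaty [9], with an error $o(1)$ per particle. Local density approximations with rates are known in other settings [10].

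A large gap differs from these problems in two ways. The density diverges at its edges, and the order $s^\gamma$ requires an error smaller than $s^{\gamma-1}$ per displaced particle. We know of no earlier result beyond the leading order in $\ln P(s)$.

We will obtain the next two terms. Let $z_k$ be the sum of $k$ consecutive spacings in the limiting gas. The energy per particle, and the free energy per unit length at density $r$ (up to a term linear in $r$), are
$$e(\beta)=\zeta(\gamma)+\sum_{k\ge1}\big(\mathbb E z_k^{-\gamma}-k^{-\gamma}\big),\qquad F(r)=r\ln r+r\int_\beta^{\beta r^\gamma}e(\beta')\,d\beta' .$$
Put $\alpha=1-\gamma$. The mean-field density around the gap $(-1,1)$ is
$$\rho(x)=1+\frac{\cos(\pi\gamma/2)}{\pi}\int_{-1}^1\frac{(1-y^2)^{\alpha/2}}{|x-y|^{2-\gamma}}\,dy,\qquad |x|>1. \tag{1}$$
Finally, let
$$Q(u)=\frac K2\iint\frac{(u(x)-u(y))^2}{|x-y|^{2-\gamma}}\,dx\,dy,\qquad K=\frac{1-\gamma}{2\pi}\cot\frac{\pi\gamma}2 .$$
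For a function $V$ on $\{|x|>1\}$, let $Q_*(V)$ be the infimum of $Q$ over its extensions to the line.

**Theorem.** *Let $0<\gamma<1$ and $\beta>0$. The limiting spacing law has a log-concave density $P$, and there is $\delta=\delta(\gamma)>0$ such that, as $s\to\infty$,*
$$-\ln P(s)=\beta A_1s^{2-\gamma}+A_2s-A_3s^\gamma+O(s^{\gamma-\delta}). \tag{2}$$
*Here*
$$A_1=\frac{\sqrt\pi\,\sin\frac{\pi\gamma}2\;\Gamma(\frac{1-\gamma}2)}{2^{3-\gamma}\,\Gamma(2-\frac\gamma2)},\qquad A_2=\int_1^\infty F(\rho(x))\,dx,\qquad A_3=\frac{Q_*\big(F'(\rho)-F'(1)\big)}{2^{1+\gamma}\beta},$$
*and $0<A_3<\infty$. The same expansion holds for the tail $\bar P(s)=\int_s^\infty P$, and for the probability $\int_s^\infty\bar P$ that a given interval of length $s$ is empty.*

No novelty is claimed for the first term. The idea that the local free energy produces the second is Dyson's.

Throughout, $s$ is large, and $N=2n+1$ tends to infinity first. Terms $o_N(1)$ vanish in that limit. Constants in $\lesssim$ and $O(\cdot)$ do not depend on $s$ or $N$, while those in $\lesssim_s$ may depend on $s$. The exponent $\delta$ depends only on $\gamma$ and may decrease from line to line.

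To derive (2) we write the plasma model in terms of spacings. These form a positive $N$-periodic sequence $y$ with sum $Nv$ over a period. For an interval $I$ of integers, put $k=|I|$ and $y(I)=\sum_{i\in I}y_i$. A sum $\sum_I$ of periodic quantities runs over intervals modulo $N$, while $\sum_{I\ni i}$ runs over all integer intervals containing $i$. Up to a constant, the energy on the ring is
$$H_v(y)=\sum_I D(y(I)\,|\,kv),\qquad D(x|z)=g(x)-g(z)-g'(z)(x-z)\ge0, \tag{3}$$
since the linear terms cancel for each $k$.

Let $Y^v=v+\xi^v$ have density proportional to $e^{-\beta H_v}$. The vector $\xi^v$ lies in the hyperplane $\mathfrak E$ of zero-sum vectors. We write $\Pi$ for the projection onto $\mathfrak E$ and $\mathrm{Ent}$ for differential entropy. Put
$$h(v)=N^{-1}\mathrm{Ent}(\xi^v),\qquad d_k(v)=\mathbb E D(Y^v(I)|kv),\qquad \varphi_N(v)=\beta\sum_kd_k(v)-h(v).$$
Thus $e^{-N\varphi_N}$ is the partition function. Since $H_v$ is convex, linear functionals $Z$ of $Y^v$ have log-concave laws, and so $\|Z\|_p\le C_p\,\mathbb E|Z|$ [11].

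**Lemma 1.** *Let $f(v)=vF(1/v)$ and $\varphi(v)=f(v)-\beta\zeta(\gamma)v^{-\gamma}$. For $0<v\le2$ we have $\varphi_N'\to\varphi'$, $|\varphi_N'|\lesssim v^{-1-\gamma/2}$ and $|\varphi_N''|\lesssim v^{-2-\gamma/2}$.*

In particular $F'$ is locally Lipschitz, with $|F''(r)|\lesssim r^{\gamma-1}$ for $r\ge1$.

Next we describe the mean spacings around a gap. Put
$$b=\frac{1-\gamma}{1+\gamma},\quad \kappa=\gamma b<\gamma,\quad \langle i\rangle=\max(1,|i|),\quad \mu_i=\min\Big(1,\frac{\langle i\rangle}s\Big)^b,\quad \ell_i=\min\Big(1,\frac s{\langle i\rangle}\Big).$$
For an even sequence $(m_i)_{i\in\mathbb Z}$, let $v_i=m_i$ for $i\neq0$ and $v_0=m_1$. We call $m$ a *profile* if
$$m_0=s+O(s^{-b}),\qquad \mu_i\lesssim v_i\le\min(1,C\mu_i),\qquad |v_{i+1}-v_i|\lesssim\frac{\mu_i\ell_i^{2-\gamma}}{\langle i\rangle},\qquad \sum_i(m_i-1)=0. \tag{4}$$
It follows that $|v_i-1|\lesssim\ell_i^{2-\gamma}$, and that $m(I)\gtrsim s+k$ when $0\in I$. Also, for $I=[j,l]$,
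$$m(I)\gtrsim k\max_{i\in I}\mu_i,\qquad |m(I)-k|\lesssim s(\ell_j^\alpha+\ell_l^\alpha). \tag{5}$$
The local-density free energy of a profile, and its gradient divided by $\beta$, are
$$\mathcal F=\beta\sum_{I\subset\mathbb Z}D(m(I)|k)+\sum_i[\varphi(v_i)-\varphi(1)],$$
$$\Phi_i=\sum_{I\ni i}[g'(m(I))-g'(k)]+\frac{\varphi'(m_i)-\varphi'(1)}\beta,\qquad i\ne0 .$$

A *flow* is a family of numbers or random variables $\tau_I$. Its *load* is the sequence $\sum_{I\ni i}\tau_I$. For a fixed $q>2$, put $\eta_I=\|\tau_I\|_q\,m(I)^{1+\gamma}$, and call $\sum_I\eta_I^2m(I)^{-\gamma}$ the *cost* of the flow. A sequence is *light* if it is the load of a flow such that:

- only finitely many intervals other than singletons are used;
- $\sup_I\eta_I\to0$ as $s\to\infty$;
- the cost is $O(s^{\gamma-\delta})$.

Let $J_N(x)$ be the least relative entropy, with respect to $Y^1$, of a law with $\mathbb Ey_0=x$. It is attained by tilting with $e^{\lambda y_0}$, and it increases for $x>1$.

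**Proposition 2.** *Let $m$ be a profile. Suppose that $\Phi$ is the sum of a light sequence and a sequence $\Phi^+\ge0$ with $\sum_{i\ne0}\Phi_i^+m_i=O(s^{\gamma-\delta})$. Then*
$$\liminf_N J_N(m_0)\ge\mathcal F-O(s^{\gamma-\delta}),\qquad \limsup_N J_N(m_0-1/s)\le\mathcal F+O(s^{\gamma-\delta}).$$

We postpone the proofs of Lemma 1 and Proposition 2, and first deduce the Theorem from them. We will use the following test for lightness.

**Lemma 3.** *Let $(S_i)$ be finitely supported, with $S_0=0$. Suppose that for each dyadic $r$ and $r/4\le|i|\le4r$,*
$$\|S_i\|_q\lesssim\sigma_r\mu_i^{-1-\gamma},\qquad\|S_{i+1}-S_i\|_q\lesssim\lambda_r\mu_i^{-1-\gamma}/r ,$$
*the second bound being needed only for $i,i+1\neq0$. Choose integers $1\le h_r\le r$. Then $S$ is the load of a flow within the convex hull of its support, with*
$$\eta_I\lesssim\sup_r\big(\lambda_rr^{-\alpha}+\sigma_rh_r^{-\alpha}\big),\qquad \text{cost}\lesssim\sum_r\mu_r^{-\gamma}r^\gamma\Big[\lambda_r^2\Big(\frac{h_r}r\Big)^{1+\gamma}+\sigma_r^2\Big(\frac r{h_r}\Big)^{\alpha}\Big].$$

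*Proof.* Use a partition of unity, first dyadic and then on the scale $h=h_r$. For each $r$ it gives $O(r/h)$ pieces, supported by blocks of $O(h)$ sites with bounded overlap. The increments of a piece are $\lesssim\Gamma\mu_r^{-1-\gamma}$, where $\Gamma=\lambda_r/r+\sigma_r/h$.

For a piece $S'$ on $[j_0,j_0+h'-1]$, put $c_j=S'_j-S'_{j-1}$ and
$$\tau_{[j,l-1]}=\frac{c_j-c_l}{h'+1},\qquad j_0\le j<l\le j_0+h'.$$
Since $\sum c_j=0$, the load is $S'$. This flow has $\eta_I\lesssim\Gamma h^\gamma$ and cost $\lesssim\mu_r^{-\gamma}\Gamma^2h^{2+\gamma}$. Now sum over the pieces. ∎

We construct the profile from the mean-field equation, corrected by the local chemical potential. The operator
$$\mathcal Lu(x)=K\int(u(x)-u(y))|x-y|^{\gamma-2}dy$$
is the Fourier multiplier $1/\hat g$, and its quadratic form is $Q$. For integrable $u$ of bounded variation, $g*\mathcal Lu=u$ and $\int\mathcal Lu=0$. We use two classical facts [12].

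First, $W=2\alpha^{-1}\sin(\pi\gamma/2)(1-x^2)_+^{\alpha/2}$ satisfies $\mathcal LW=1$ on $(-1,1)$. Thus $\rho=1-\mathcal LW$ vanishes there and equals (1) outside. With $d=|x|-1>0$, Eq. (1) gives
$$\rho-1\asymp d^{-\alpha/2}|x|^{-1-\alpha/2},\qquad|\rho'|\asymp(x^2-1)^{-1-\alpha/2}. \tag{6}$$

Second, let $u$ be smooth with compact support in $\{|x|>1\}$. Extend it to $|x|<1$ by
$$\tilde u(x)=\frac{\cos(\pi\gamma/2)}\pi\int_{|y|>1}\Big(\frac{1-x^2}{y^2-1}\Big)^{\alpha/2}\frac{u(y)\,dy}{|x-y|}.$$
Then $\mathcal L\tilde u=0$ on $(-1,1)$.

Put $\psi=F'-F'(1)$ and $V=\psi(\rho)$. Let $R=s^\epsilon$, where $\epsilon>0$ is small and depends only on $\gamma$. By cutting off and mollifying $\psi$, choose a smooth $\psi_R$ supported in $[1+1/R,2R]$ with
$$|\psi_R'(r)|\lesssim r^{\gamma-1},\qquad\|\psi_R\|_{C^2}\lesssim R^C,\qquad|\psi_R-\psi|\lesssim1/R\ \text{ on }[1,R].$$
Exponents $C$ of $R$ depend only on $\gamma$. With $a=s/2$ and $V_R=\psi_R(\rho)$, define
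$$\rho_s=\rho-\beta^{-1}a^{-\alpha}\mathcal L\tilde V_R .$$
Inside the gap, $|\tilde V_R|\lesssim R^C(1-x^2)^{\alpha/2}$. Comparison with (1) then shows that, outside it,
$$|\mathcal L\tilde V_R|\lesssim R^C(\rho-1),\qquad|(\mathcal L\tilde V_R)'|\lesssim R^C|\rho'|. \tag{7}$$
So $\rho_s$ is even, vanishes in the gap, exceeds 1 outside it, and obeys (6). The charge $\nu(x)=\rho_s(x/a)-1$ has zero integral, and
$$\beta\,(g*\nu)(x)=-\beta a^\alpha W(x/a)-\tilde V_R(x/a). \tag{8}$$

Define an odd function $X$ by $\int_a^{X(t)}\rho_s(x/a)\,dx=t$ for $t>0$. By (6), for $t>0$,
$$X'\asymp\min(1,t/s)^b,\qquad|X''|\lesssim X'\min(1,s/t)^{2-\gamma}/t .$$
Also $X(t)-t\to0$ at infinity. Put $x_j=\int_j^{j+1}X$ and $m_i=x_i-x_{i-1}$. Then (4) holds.

To evaluate $\mathcal F$ we compare it with the continuum energy. Write $\Delta X=X(t')-X(t)$ and $\Delta t=t'-t$. Then
$$\mathcal E:=\iint_{t<t'}D(\Delta X|\Delta t)\,dt\,dt'=\frac12\int\nu\,(g*\nu). \tag{9}$$
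Indeed, $g(x)=\int_0^\infty g''(r)(r-x)_+dr$, so it suffices to check (9) for the kernel $(r-|x|)_+$. The linear part of $D$ integrates to zero at fixed $\Delta t$, because $X(t)-t$ has bounded variation and vanishes at $\pm\infty$. For the rest, change variables to $x=X(t)$ and use $\int\nu=0$.

For $I=[j+1,l]$, let $\bar g_I$ and $\bar g'_I$ be the averages of $g(\Delta X)$ and $g'(\Delta X)$ over $t\in(j,j+1)$, $t'\in(l,l+1)$. The average of $\Delta X$ is $m(I)$. Let $\bar g_k,\bar g_k'$ be the same averages for $X(t)=t$, and let $\bar g_0=\iint_{0<t<t'<1}g(\Delta t)$. The formula $\zeta(\gamma)=\lim_L(\sum_{k\le L}k^{-\gamma}-L^\alpha/\alpha)$ gives
$$\sum_{k\ge1}[g(k)-\bar g_k]-\bar g_0=\zeta(\gamma),\qquad\sum_{k\ge1}k[g'(k)-\bar g'_k]=-\gamma\zeta(\gamma). \tag{10}$$

For $i\in I$, put $\Omega'=k\ell_i/\langle i\rangle$ if $k\le\langle i\rangle/2$, and $\Omega'=1$ otherwise. Then
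$$\begin{aligned}\big|g(m(I))-\bar g_I-v_i^{-\gamma}(g(k)-\bar g_k)\big|&\lesssim\mu_i^{-\gamma}k^{-2-\gamma}\Omega',\\ \big|g'(m(I))-\bar g'_I-v_i^{-1-\gamma}(g'(k)-\bar g'_k)\big|&\lesssim\mu_i^{-1-\gamma}k^{-3-\gamma}\Omega'.\end{aligned} \tag{11}$$
To see this for $k\ge2$, expand about $m(I)$. The first-order term averages to zero, and (5) bounds the second-order remainder. For $k=1$ the singularities are integrable, since $1+\gamma<2$. When $k\le\langle i\rangle/2$, we have $X'=v_i(1+O(\Omega'))$ on the whole range, which gives the factor $\Omega'$.

Now group the terms of $\sum_ID(m(I)|k)$ and of $\mathcal E$ by $k$, and sum over $k\le L$. The linear terms vanish in the former and contribute $O_s(L^{-\gamma})$ to the latter. A cell $j<t<t'<j+1$ contributes $\bar g_0v_j^{-\gamma}+O(\mu_j^{-\gamma}\ell_j/\langle j\rangle)$ to $\iint g(\Delta X)$. Apply (10) and (11), with $i$ the left end of $I$. The errors add up to
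$$\sum_i\mu_i^{-\gamma}\big(\ell_i/\langle i\rangle+\langle i\rangle^{-1-\gamma}\big)\lesssim s^\kappa.$$
Replacing $\sum f(v_i)$ by $\int f(X')dt$ costs the same amount. Hence
$$\mathcal F=\beta\mathcal E+a\int_{|x|>1}F(\rho_s)\,dx+O(s^\kappa). \tag{12}$$

The functions $W$ and $\mathcal L\tilde V_R$ have disjoint supports. So (8) and (9) give
$$\beta\mathcal E=\frac\beta2a^{2-\gamma}\int W+\frac{a^\gamma}{2\beta}Q(\tilde V_R)=\beta A_1s^{2-\gamma}+\frac{a^\gamma}{2\beta}Q(\tilde V_R).$$
By (6), $\rho^{\gamma-1}(\rho-1)^2$ is integrable. Taylor's formula and (7) therefore give
$$a\int_{|x|>1}F(\rho_s)=A_2s-\frac{a^\gamma}\beta\int_{|x|>1}V\mathcal L\tilde V_R+O(R^Cs^{2\gamma-1}).$$
Since $\mathcal L\tilde V_R$ vanishes in the gap,
$$Q_*(V)=2\int_{|x|>1}V\mathcal L\tilde V_R-Q(\tilde V_R)+Q_*(V-V_R).$$

The last term is $O(R^{-c})$ for some $c>0$. To see this, extend $V-V_R$ by zero and cut it smoothly into pieces on which $d$ has a given dyadic order. By (6) and $Q(u)\lesssim\|u\|_2^{2-\alpha}\|u'\|_2^\alpha$, each piece has $Q^{1/2}\lesssim\min(d^{\gamma^2/2},d^{3\gamma/2-2})$. The pieces with $R^{-c'}\le d\le R^{c'}$, for small $c'$, gain a power of $R$ from $|V-V_R|\lesssim1/R$. Summing proves the claim, and also $A_3<\infty$. We conclude that
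$$\mathcal F=\beta A_1s^{2-\gamma}+A_2s-A_3s^\gamma+O(s^{\gamma-\delta}). \tag{13}$$

It remains to check the hypothesis on $\Phi$. For $t>0$ let
$$Z(t)=\iint_{t_1<t<t_2}\big[g'(X(t_2)-X(t_1))-g'(t_2-t_1)\big]dt_1dt_2 ,$$
and extend $Z$ evenly. Then $Z(\infty)=0$ and $Z'(t)=-(g*\nu)'(X(t))$. Writing $x=X(t)/a$, we get from (7) and (8)
$$\beta Z(t)=-\int_x^\infty\rho_sV_R'=\int_1^{\rho(x)}r\psi_R'(r)\,dr+O(R^Cs^{-\alpha}). \tag{14}$$
Since $Z(i)=\sum_{I\ni i}(\bar g'_I-\bar g'_k)$, Eqs. (10) and (11) give
$$\beta\Phi_i=\Psi_i+O(\mu_i^{-1-\gamma}/|i|),\qquad\Psi_i=f'(m_i)-f'(1)+\beta Z(i). \tag{15}$$
By (4), (6) and the first equality in (14),
$$|\Psi_{i+1}-\Psi_i|\lesssim\mu_i^{-1-\gamma}\ell_i^{2-\gamma}/|i|,\qquad|\Psi_i|\lesssim\mu_i^{-1-\gamma}\ell_i^{2-\gamma}.$$
Moreover $f'(1/r)-f'(1)=-\int_1^ru\psi'(u)\,du$, which nearly cancels (14) when $\rho\le R$. An integration by parts yields
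$$|\Psi_i|\lesssim\mu_i^{-1-\gamma}/R\qquad\text{for }|i|\ge r_0:=C'sR^{-1/b},$$
with $C'$ a large constant.

Near the edge $\Phi$ is positive. Indeed, for $1\le|i|\le2R$,
$$\Phi_i=\sum_{I\ni i}[g'(m(I))-\bar g'_I]+O(R^{1+\gamma}+\mu_i^{-1-\gamma/2}).$$
Each term of the sum is nonnegative, because $g'$ is concave. The term $I=\{i\}$ is $\gtrsim\mu_i^{-1-\gamma}\gtrsim(s/R)^\alpha$, so it dominates the error.

Let $\chi$ be a Lipschitz cutoff, equal to 1 on $[0,1]$ and to 0 beyond 2. Take $\Phi_i^+=\chi(|i|/R)\Phi_i$, so that $\sum\Phi_i^+m_i\lesssim Rs^\kappa$. We split $\Phi-\Phi^+$ into two parts.

The error term in (15), and the tail $(1-\chi(|i|/s^3))\Psi_i$, are carried by singletons. This flow has $\eta_I\lesssim1/R$ and cost $O(s^\kappa)$.

To the rest we apply Lemma 3 with $\lambda_r=\ell_r^{2-\gamma}$; only the scales $r\ge R/4$ occur. For $r\le4r_0$ take $\sigma_r=1$ and $h_r=r$. For larger $r$ take $\sigma_r=(\ell_r/R)^{1/2}$ and $h_r=\lceil r/R\rceil$. Then $\eta_I\to0$, and the cost is $O(s^\kappa r_0^{\gamma-\kappa}+s^\gamma R^{-\gamma})$. Thus Proposition 2 applies.

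To pass from $J_N$ to the spacing law, let $P_N$ and $\bar P_N$ be the density and tail of $Y_0^1$. For $3\le x<N$,
$$\bar P_N(x)\le e^{-J_N(x)},\qquad\bar P_N(x-1/x)\ge\frac{e^{-J_N(x)}}{e\,x^2}. \tag{16}$$
The first is Chernoff's bound. For the second, the tilted density with mean $x$ takes the value $P_N(x)e^{J_N(x)}$ at $x$. It is log-concave and its entropy is at most $\ln(ex)$, so by Jensen's inequality this value is at least $1/(ex)$. Also $P_N$ decreases on $[2,\infty)$, being log-concave with mean 1.

A shift of $s$ by $O(s^{-b})$ changes (13) by $O(s^\kappa)$. So (13), (16) and Proposition 2 give the expansion for $\bar P$. The limiting law is log-concave with unbounded support, and hence has a log-concave density. By monotonicity,
$$\frac{\bar P(s)-\bar P(2s)}s\le P(s)\le s\bar P(s-1/s),$$
which gives (2). Similarly, $\int_s^\infty\bar P$ lies between $\bar P(s+1/s)/s$ and $2s\bar P(s)$ for large $s$.

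Finally, Lemma 4 below gives $e(\beta')=\zeta(\gamma)+O(1/\beta')$ as $\beta'\to\infty$. Since $\zeta(\gamma)<0$, we have $F'(r)\to-\infty$. So $V$ is not constant, and $A_3>0$. This proves the Theorem, given Lemma 1 and Proposition 2.

We now turn to their proofs, starting with the uniform gas. Put
$$G_I^v=g'(Y^v(I))-g'(kv),\qquad T_i^v=\sum_{I\ni i}G_I^v,\qquad\bar T^v=\frac1N\sum_iT_i^v .$$
The gradient of $H_v$ on $\mathfrak E$ is $\Pi T^v$, and $\varphi_N'(v)=\beta\,\mathbb E\bar T^v$.

We will repeatedly use the following consequence of Taylor's formula and Hölder's inequality. Let $z=M+\xi$ and $z'=M'+\xi'$, with $M\asymp M'$. Suppose that $z/M$ and $z'/M$ have bounded moments of all positive and negative orders; the same then holds for their convex combinations with each other and with 1. Suppose also that, for some $q>2$,
$$\|\xi\|_q,\|\xi'\|_q\le X_0,\qquad\|\xi-\xi'\|_q\lesssim\Omega X_0,\qquad|M-M'|\lesssim\Omega M.$$
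Then, for any $q_1<q$,
$$\begin{aligned}\big\|[g'(z)-g'(M)]-[g'(z')-g'(M')]\big\|_{q_1}&\lesssim M^{-2-\gamma}X_0\Omega,\\ \big|\mathbb E[D(z|M)-D(z'|M')]\big|&\lesssim M^{-2-\gamma}X_0^2\Omega.\end{aligned} \tag{17}$$
Taking $z'=M'=M$ and $\Omega=1$ bounds the individual terms. From now on $q>2$ may decrease from line to line.

The next lemma is essentially known. Near-optimal rigidity is due to Boursier [13], and the small-spacing argument is from [8, Lemma 2.1]. The use of a deterministic flow in the Brascamp–Lieb inequality follows Pei [14]. We include the proof because we need uniformity as $v\to0$.

**Lemma 4.** *For $0<v\le2$ and $p<\infty$,*
$$\|Y_i^v/v\|_p+\|v/Y_i^v\|_p\lesssim1,\qquad\|\xi^v(I)\|_p\lesssim v^{1+\gamma/2}\min(k,N)^{\gamma/2}.$$
*For fixed $v$, $\operatorname{Var}\bar T^v=O(1/N)$.*

*Proof.* By scaling, take $v=1$ and replace $\beta$ by $\beta'=\beta v^{-\gamma}\gtrsim1$. Positive moments are bounded by log-concavity.

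By Prékopa's theorem, the logarithm of the density of $Y_0$ is $-\beta'x^{-\gamma}$ plus a concave function. Its right derivative at $1/2$ is at least $-2$, since otherwise the mean would be less than 1. So its derivative at $x<1/2$ is at least $-2+\beta'\gamma(x^{-1-\gamma}-2^{1+\gamma})$. The density is therefore $\lesssim e^{-cx^{-\gamma}}$ near 0. This bounds the negative moments of $Y_0$, and by convexity those of $Y(I)/k$.

Suppose that a function $U$ has differential $\sum_I\tau_Iw(I)$ in each direction $w\in\mathfrak E$. The Brascamp–Lieb inequality [11] and Cauchy–Schwarz give
$$\operatorname{Var}U\le\frac1{\beta'}\sum_I\mathbb E\frac{\tau_I^2}{g''(Y(I))}. \tag{18}$$
Define $(\mathcal Aw)_i=\sum_{I\ni i}k^{-2-\gamma}w(I)$ on $\mathfrak E$. Its eigenvalue at frequency $0<|\vartheta|\le\pi$ is
$$\sum_kk^{-2-\gamma}\frac{\sin^2(k\vartheta/2)}{\sin^2(\vartheta/2)}\gtrsim|\vartheta|^{\gamma-1}. \tag{19}$$
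For $U=Y(J)$, take $u=\mathcal A^{-1}\Pi1_J$ and $\tau_I=k^{-2-\gamma}u(I)$. Then (18) gives
$$\beta'\operatorname{Var}Y(J)\lesssim\langle u,\mathcal Au\rangle\lesssim\frac1N\sum_{\vartheta\ne0}\min(|J|^2,\vartheta^{-2})|\vartheta|^{1-\gamma}\lesssim\min(|J|,N)^\gamma.$$
Higher moments follow by log-concavity.

For $U=N\bar T=\sum_IkG_I$, take $\tau_I=k[g''(Y(I))-g''(k)]$. The subtracted term has no effect on $\mathfrak E$. Then (18) gives $\operatorname{Var}U\lesssim N\sum_kk^{-2}$. ∎

By (17), $d_k(v)\lesssim k^{-2}$ and $\|T_i^v\|_p\lesssim v^{-1-\gamma/2}$. By scaling, the former is the estimate on $e(\beta')$ used above. The latter bounds the Fisher information of $\xi^v$ by $CNv^{-2-\gamma}$. Stam's inequality [15] then gives
$$h(v)\ge-C(1+|\ln v|). \tag{20}$$

The main step is to glue uniform gases. Let $\Lambda=[-n,n]$. For $i\in\Lambda$ put
$$\xi_i^*=\xi_i^{v_i},\qquad y_i^*=m_i+\xi_i^*,$$
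and extend both periodically. These vectors depend on how the uniform gases are coupled. We choose a coupling in which the entropy becomes a sum over sites.

**Lemma 5.** *Let $y$ have density proportional to $e^{\lambda y_0-\beta H_1}$, with $\lambda\ge0$. Take a finite set of values $v$ containing 1 and the $v_i$, $i\in\Lambda$. Then $y$ and the $\xi^v$ can be coupled so that:*

*(a) The joint law of the $\xi^v$ is invariant under cyclic shifts. For every nonnegative symmetric operator $\mathcal M$ on $\mathfrak E$,*
$$\mathbb E\langle T^v-T^{v'},\mathcal M(\xi^v-\xi^{v'})\rangle\le0 .$$

*(b) $\mathrm{Ent}(\Pi\xi^*)\ge\sum_{i\in\Lambda}h(v_i)$.*

*(c) With sums over $i\in\Lambda\setminus\{0\}$,*
$$\mathrm{Ent}(y)\le\sum h(v_i)+\beta\sum\mathbb E\big[(T_i^{v_i}-\bar T^{v_i})(y_i-\xi_i^*)\big]+\ln\mathbb Ey_0+C .$$

*Proof.* Let $B$ be a standard Brownian motion in $\mathfrak E$ on $[0,L]$, and put $c_L=\frac{N-1}2\ln(2\pi L)$. We use Föllmer's representation of entropy, in the form given by Lehec [16]. For every adapted drift $u$,
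$$\mathrm{Ent}\Big(B_L+\int_0^Lu\,dt\Big)\ge c_L-\frac12\mathbb E\int_0^L|u|^2dt. \tag{21}$$
For a compactly supported $C^1$ density $p$ with finite Fisher information, the Föllmer drift makes $\xi=B_L+\int u$ have density $p$. It gives equality in (21) up to $O(1/L)$. It is a martingale with terminal value $\nabla\ln p(\xi)+\xi/L$. Its stochastic equation has a locally Lipschitz coefficient for $t<L$, so the solution is a unique function of $B$.

Construct $y-1$ and all the $\xi^v$ in this way from the same $B$, with drifts $u$ and $u^v$. Uniqueness gives the joint cyclic invariance. Therefore, for each site $i$,
$$\frac12\mathbb E\int(u_i^v)^2dt=\frac{c_L}N-h(v)+O(1/L),\qquad u^v(L)=-\beta\Pi T^v+O(1/L). \tag{22}$$

For (a), the martingale property gives
$$0\le\mathbb E\int\langle u^v-u^{v'},\mathcal M(u^v-u^{v'})\rangle\,dt=\mathbb E\langle u^v(L)-u^{v'}(L),\mathcal M(\xi^v-\xi^{v'})\rangle .$$

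For (b), put $u_i^*=u_i^{v_i}$. Then $\Pi\xi^*=B_L+\int\Pi u^*$ and $|\Pi u^*|\le|u^*|$. Apply (21) and (22).

For (c) and $i\ne0$, convexity and the martingale property give
$$\frac12\mathbb E\int u_i^2\,dt\ge\frac12\mathbb E\int(u_i^*)^2dt+\mathbb E\big[u_i^*(L)(y_i-1-\xi_i^*)\big].$$
The constant 1 drops out, because $\mathbb Eu_i^*(L)=0$. For $i=0$, apply the one-dimensional form of (21) to $B_0$, whose variance rate is $1-1/N$. Since $\mathrm{Ent}(y_0)\le1+\ln\mathbb Ey_0$, this gives
$$\frac12\mathbb E\int u_0^2\,dt\ge\frac{c_L}N-\ln\mathbb Ey_0-C .$$
Sum over $i$, and use (22) and the equality case of (21) for $y$.

So far the inequalities hold up to $O(1/L)$ at fixed $N$. Let $L\to\infty$ along a subsequence on which the joint laws converge. The marginals are fixed and compactly supported, so the expectations converge. Entropy is upper semicontinuous on a compact set, so (b) is preserved. ∎

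Property (a) forces gases of nearby densities to have nearly the same fluctuations.

**Lemma 6.** *For each $\omega\in(0,1)$ there are $q>2$ and $\theta<\gamma$, depending only on $\omega$ and $\gamma$, with the following property. In the coupling of Lemma 5, for $v\asymp v'$ in $(0,2]$ and $\Delta=1-v'/v$,*
$$\|\xi^v(I)-\xi^{v'}(I)\|_q\lesssim v^{1+\gamma/2}|\Delta|^\omega k^\theta .$$

*Proof.* Measure lengths in units of $v$. Put $\varepsilon=v^{\gamma/2}$ and $x=\xi^v-\xi^{v'}$. Let $a_I$ be the average of $g''$ between $Y^v(I)$ and $Y^{v'}(I)$. Let $\bar a_k=ck^{-2-\gamma}$, with $c\asymp1$, be its average between their means. Then
$$G_I^v-G_I^{v'}=\bar a_kx(I)+(a_I-\bar a_k)(x(I)+k\Delta).$$
By Lemma 4, $\|a_I-\bar a_k\|_p\lesssim\varepsilon k^{-3-\gamma/2}$ and $\|1/a_I\|_p\lesssim k^{2+\gamma}$ for all $p$.

Apply (a) with $\mathcal M=1$. By Cauchy–Schwarz and cyclic invariance,
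$$\sum_k\mathbb E\,a_Ix(I)^2\le\Delta^2\sum_kk^2\,\mathbb E\frac{(a_I-\bar a_k)^2}{a_I}\lesssim\varepsilon^2\Delta^2,$$
where one interval of each length is taken. The term $k=1$ gives $\|x_0\|_p\lesssim\varepsilon|\Delta|$ for every $p<2$. All higher norms of $x_0$ are $\lesssim\varepsilon$. By interpolation, for every $\omega_1<1$ there is $p>2$ with $\|x_0\|_p\lesssim\varepsilon|\Delta|^{\omega_1}$.

Now write $T^v-T^{v'}=c\mathcal Ax+r$, where $r_i=\sum_{I\ni i}(a_I-\bar a_k)(x(I)+k\Delta)$. Since $\|x(I)\|_p\le k\|x_0\|_p$ and $\sum k^{-1-\gamma/2}<\infty$,
$$\|r_0\|_1\lesssim\varepsilon|\Delta|,\qquad\|r_0\|_2\lesssim\varepsilon|\Delta|^{\omega_1}. \tag{23}$$
Apply (a) again, with $\mathcal M=\mathcal A$. It gives $c\|(\mathcal Ax)_0\|_2\le\|r_0\|_2$.

By (19), the map from $\mathcal Ax$ to the block sums $x(I)$ has a Fourier multiplier bounded by $C\min(k,|\vartheta|^{-1})|\vartheta|^{1-\gamma}\lesssim k^\gamma$. Cyclic invariance and Parseval's identity give
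$$\|x(I)\|_2\lesssim\varepsilon|\Delta|^{\omega_1}k^\gamma .$$
Take $\omega_1>\omega$ and interpolate with $\|x(I)\|_4\lesssim\varepsilon k^{\gamma/2}$. ∎

*Proof of Lemma 1.* The bound on $\varphi_N'=\beta\mathbb ET_0^v$ was noted above. The bound on $\varphi_N''$ is the first estimate in (23), since $\mathbb E\mathcal Ax=0$. By scaling,
$$\varphi_N'(v)=-\frac{1-1/N}v-\gamma\beta v^{-1-\gamma}\sum_k\big(\mathbb EY(I)^{-\gamma}-k^{-\gamma}\big),$$
where $Y$ is the unit-density gas at inverse temperature $\beta v^{-\gamma}$. Each term converges by [8, Theorem 4] and Lemma 4, and is $O(k^{-2})$. The limit is $\varphi'(v)$. ∎

*Proof of Proposition 2.* Use the coupling of Lemma 5, with $\mathbb Ey_0=m_0$. Fix $\omega>\max(\gamma,1-\gamma,1/(2-\gamma))$ in Lemma 6. Increase $\theta<\gamma$ if necessary, so that $\omega+2\theta-\gamma>1$. In particular $\theta>\gamma/2$ and $\omega+\theta>1$.

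We first estimate the glued vector. Let $I\subset\Lambda$, $i\in I$ and $k\le\langle i\rangle/2$. Bisect $I$ repeatedly, comparing the reference value of $v$ on each half with that on its parent. By Lemma 6 and (4), the $j$-th generation contributes at most
$$C\,2^j\mu_i^{1+\gamma/2}\ell_i\,(k2^{-j}/\langle i\rangle)^\omega(k2^{-j})^\theta .$$
Since $\omega+\theta>1$, these contributions are summable:
$$\|\xi^*(I)-\xi^{v_i}(I)\|_q\lesssim\mu_i^{1+\gamma/2}\ell_i\,(k/\langle i\rangle)^\omega k^\theta. \tag{24}$$

Cut a general $I\subset\Lambda$ into such pieces, boundedly many at each dyadic distance $r$ from 0. For $r\le s$, a piece $J$ has $\|\xi^*(J)\|_q\lesssim\mu_r^{1+\gamma/2}r^\theta$. For $r>s$, it has $\|\xi^*(J)-\xi^1(J)\|_q\lesssim(s/r)r^\theta$. Summing over $r$,
$$\|\xi^*(I)-\xi^1(I)\|_q\lesssim s^\theta,\qquad\|\xi^*(I)\|_q\lesssim\mu_k^{1+\gamma/2}k^\theta\quad\text{if }I\subset[-3k,3k]. \tag{25}$$

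Put $G_I^*=g'(y^*(I))-g'(m(I))$. By Lemma 4 and convexity, $y^*(I)/m(I)$ has bounded moments of all orders. We claim that for all $i\in I\subset\Lambda$, with $\Omega=\ell_i^\theta\min(1,k/\langle i\rangle)^\omega$,
$$\begin{aligned}\|G_I^*-G_I^{v_i}\|_q&\lesssim\mu_i^{-1-\gamma/2}k^{\theta-2-\gamma}\Omega,\\ |\mathbb ED(y^*(I)|m(I))-d_k(v_i)|&\lesssim k^{2\theta-2-\gamma}\Omega.\end{aligned} \tag{26}$$
There are three cases, each an application of (17).

- If $k\le\langle i\rangle/2$, use (24).
- If $k>\langle i\rangle/2$ and $|i|\le s$, bound the two terms separately, using (5), (25) and Lemma 4.
- If $k>\langle i\rangle/2$ and $|i|>s$, compare both terms with the gas $v=1$, using (25), $|m(I)-k|\lesssim s$ and Lemma 6.

In the same way, for $v\asymp v'$,
$$\|G_I^v-G_I^{v'}\|_q\lesssim v^{-1-\gamma/2}|\Delta|^\omega k^{\theta-2-\gamma},\qquad|d_k(v)-d_k(v')|\lesssim|\Delta|^\omega k^{2\theta-2-\gamma}. \tag{27}$$
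Also $\|y_i^*-Y_i^1\|_q\lesssim_s\langle i\rangle^{-(2-\gamma)\omega}$, which is summable. By (5) and (25), the excess length $\Xi=y^*(\Lambda)-N$ satisfies $\|\Xi\|_q\lesssim s^\theta$.

Next we expand the energy about the glued vector. Call $I$ *inner* if it lies in $\Lambda$ (modulo $N$), and *outer* otherwise. Put $z_I=y^*(I)$ in the first case and $z_I=Y^1(I)$ in the second. For any configuration $y$ of total length $N$, with $w=y-y^*$,
$$H_1(y)-H_1(Y^1)=E_1+E_2+\sum_{i\in\Lambda}U_iw_i+\sum_ID(y(I)|z_I), \tag{28}$$
where
$$E_1=\sum_{\rm inner}[D(y^*(I)|k)-D(Y^1(I)|k)],\qquad E_2=\sum_{\rm outer}G_I^1\,(y^*-Y^1)(I),$$
$$U_i=\sum_{I\ni i}[g'(z_I)-g'(k)].$$

There are at most $\min(k,N)$ outer intervals of length $k$. Each has $\|(y^*-Y^1)(I)\|_q\lesssim_sk/N$. By Lemma 4, $\mathbb E|E_2|\lesssim_sN^{-\gamma/2}$.

In $E_1$, use $\mathbb ED(y^*(I)|k)=D(m(I)|k)+\mathbb ED(y^*(I)|m(I))$. Apply (26) with $i$ the left end of $I$. The errors sum to
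$$O\Big(\sum_i\ell_i^\theta\langle i\rangle^{2\theta-\gamma-1}\Big)=O(s^{2\theta-\gamma}).$$
By (27) and dominated convergence, adding the terms $d_k(v_i)-d_k(1)$ for outer intervals changes the sum by $o_N(1)$. With Lemma 1 we obtain
$$\beta\,\mathbb EE_1-\sum_{i\in\Lambda}[h(v_i)-h(1)]=\mathcal F+O(s^{2\theta-\gamma})+o_N(1). \tag{29}$$
The relative entropy of any $y$ with respect to $Y^1$ is
$$\beta\,\mathbb E[H_1(y)-H_1(Y^1)]-\mathrm{Ent}(y)+Nh(1). \tag{30}$$

For the upper bound, take $\hat y=y^*-\Xi/N$, conditioned on the event $\mathcal G=\{|\Xi|/N\le\frac12\min_iy_i^*\}$. Since $q>2$ and all negative moments of $y_i^*$ are finite, $\mathbb P(\mathcal G^c)=o(N^{-2})$.

Before conditioning, Lemma 5(b) gives $\mathrm{Ent}(\hat y)\ge\sum h(v_i)$, and this sum is $\ge-C_sN$ by (20). Any law supported where $\hat y$ lives has entropy at most $CN\ln N$. The entropy of a mixture of two laws exceeds their mean entropy by at most $\ln2$. So the conditioned law has entropy at least $\sum h(v_i)-2$.

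Multiply (28) by $1_{\mathcal G}$ and take expectations. We have $E_1\ge-H_1(Y^1)$ and $\|H_1(Y^1)\|_2\lesssim N$, so $\mathbb E[1_{\mathcal G}E_1]\le\mathbb EE_1+o_N(1)$.

Here $w_i=-\Xi/N$. By (5) and (26), $\|U_i\|_2\lesssim1$ outside a set of sites that does not grow with $N$, and $\|U_i\|_2\lesssim_s1$ on that set. So the linear term is $O(s^\theta)$.

Lastly, $\|\hat y(I)-z_I\|_q\lesssim_s\min(1,k/N)$, and $\hat y\ge y^*/2$ on $\mathcal G$. So the last sum in (28) contributes $O_s(N^{-\gamma})$.

By (29) and (30), the trial law has relative entropy at most $\mathcal F+O(s^\theta)$. Its mean spacing at site 0 is $m_0+o_N(1)$. Monotonicity of $J_N$ gives the upper bound.

For the lower bound, let $y$ be the tilted vector. Combine (28)–(30) with Lemma 5(c) and (20). This gives
$$J_N(m_0)\ge\mathcal F-O(s^\theta)+\beta\sum_{i\in\Lambda}\mathbb E\,\Theta_iw_i+\beta\sum_{\rm inner}\mathbb ED(y(I)|y^*(I)), \tag{31}$$
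where
$$\Theta_i=U_i-T_i^{v_i}+\bar T^{v_i}-\bar T^1\quad(i\neq0),\qquad\Theta_0=U_0-\bar T^1.$$
We have subtracted $\bar T^1$ at every site. This costs $O(s^\theta)$, because $\sum w_i=-\Xi$.

The last sum in (31) absorbs any light sequence carried by inner intervals. Indeed,
$$D(y|z)\gtrsim\frac{(y-z)^2}{z^{1+\gamma}(y+z)}.$$
Let $x_I=\|w(I)\|_{q'}/m(I)$, where $q'=q/(q-1)<2$. Since $y(I)$ is log-concave, $\|y(I)\|_p\lesssim\mathbb Ey(I)\le m(I)(1+x_I)$ for all $p$. Hölder's inequality then gives
$$\mathbb ED(y(I)|y^*(I))\gtrsim m(I)^{-\gamma}\frac{x_I^2}{1+x_I}.$$
On the other hand, $|\mathbb E\tau_Iw(I)|\le\eta_Im(I)^{-\gamma}x_I$. When $\eta_I$ is small, it follows that
$$|\mathbb E\tau_Iw(I)|\le\mathbb ED(y(I)|y^*(I))+C\eta_I^2m(I)^{-\gamma}. \tag{32}$$

The deterministic part of $\Theta_0$ does not contribute to (31), because $\mathbb Ew_0=0$. Positivity of $y_i$ gives $\sum\Phi_i^+\mathbb Ew_i\ge-\sum\Phi_i^+m_i$. By (32) and the hypothesis on $\Phi$, it remains to show that the rest of $\Theta$ is light.

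Put
$$S_i=\sum_{{\rm inner}\ I\ni i}(G_I^*-G_I^{v_i})\quad(i\ne0),\qquad S_0=\sum_{{\rm inner}\ I\ni0}G_I^* .$$
For $i\ne0$, the difference $\Theta_i-\Phi_i-S_i$ consists of three terms:
$$-\sum_{I\ni i,\ I\not\subset\Lambda}[g'(m(I))-g'(k)],\qquad\sum_{{\rm outer}\ I\ni i}(G_I^1-G_I^{v_i}),$$
$$\bar T^{v_i}-\bar T^1-\frac{\varphi'(v_i)-\varphi'(1)}\beta .$$
The first is $O_s(1/N)$. For $k\le n/2$ this follows from $|m(I)-k|\lesssim_skN^{\gamma-2}$, and for larger $k$ from (5).

The other two are $\lesssim_s|v_i-1|^\omega$ in $L^q$, by (27) and Lemma 1. They tend to zero for each fixed $i$, by Lemmas 1 and 4 and interpolation. Likewise, the centred part of $\Theta_0-S_0$ tends to zero. So the squared $L^q$ norms of all these terms sum to $o_N(1)$, and singletons carry them.

By (25), $\|S_0\|_q\lesssim\sum_kk^{1+\theta}(s+k)^{-2-\gamma}\lesssim s^{\theta-\gamma}$. Spread $S_0$ evenly over the intervals $[-j,l]$ with $\lfloor s\rfloor<j,l\le2\lfloor s\rfloor$. This flow has $\eta_I\lesssim s^{\theta-1}$ and cost $O(s^{2\theta-\gamma})$. Its load is $S_0$ times a function that equals 1 at the origin, is supported in $|i|\le2s$, and has increments $O(1/s)$.

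Let $S'$ be $S$ minus this load, extended by zero outside $\Lambda$. Summing (26) over $I\ni i$ gives
$$\|S_i'\|_q\lesssim\mu_i^{-1-\gamma/2}\ell_i^\theta\langle i\rangle^{\theta-\gamma}.$$
In $S_{i+1}-S_i$, an interval containing only one of the two sites is bounded by (26), and there are at most two of each length. An interval containing both is bounded by (27). These estimates hold also for every $\omega'\in(\omega,1)$, with its own $\theta'\in[\theta,\gamma)$ and $q>2$. Hence, for $i,i+1\ne0$, including the ends of $\Lambda$,
$$\|S'_{i+1}-S'_i\|_q\lesssim\mu_i^{-1-\gamma/2}\ell_i^\theta\langle i\rangle^{-\omega'}.$$
Choose $1-\omega'\le(\gamma-\theta)/4$, and apply Lemma 3 with
$$\sigma_r=\mu_r^{\gamma/2}\ell_r^\theta r^{\theta-\gamma},\qquad\lambda_r=\mu_r^{\gamma/2}\ell_r^\theta r^{1-\omega'},\qquad h_r=\lceil r^{1+\theta-\gamma}\rceil .$$
Then $\eta_I\lesssim\sup_r\mu_r^{\gamma/2}r^{-c}$ for some $c>0$, which tends to zero with $1/s$. The cost is
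$$\lesssim\sum_r\ell_r^{2\theta}r^{(\gamma+\theta)/2}\lesssim s^{(\gamma+\theta)/2}.$$
So $S'$ is light, and (31) gives the lower bound. ∎

Note that the formula for $A_2$ contains Dyson's correction as a formal special case. For the logarithmic gas, $F(r)=(1-\beta/2)r\ln r$ and $\rho=|x|/\sqrt{x^2-1}$. These give $A_2=\frac\pi2(1-\beta/2)$, in agreement with [1,2]. For $0<\gamma<1$ and large $\beta$, the estimate $e=\zeta(\gamma)+O(1/\beta)$ gives
$$A_2=\beta\zeta(\gamma)\int_1^\infty(\rho^{1+\gamma}-\rho)\,dx+O(1)<0 .$$

The term $A_3s^\gamma$ is the free energy gained when the density relaxes under the nonuniform local chemical potential. We have not determined the best value of $\delta$, nor the terms below $s^\gamma$. Finally, Ref. [5] ends with a surmise for the whole distribution, a power of $s$ times $\exp(-{\rm const}\cdot s^{2-\gamma})$. Since $A_3>0$, the tail of the plasma model does not have this form for any $\beta>0$ and $0<\gamma<1$.

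---

[1] F. J. Dyson, J. Math. Phys. **3**, 140 and 157 (1962).

[2] B. Valkó and B. Virág, Ann. Probab. **38**, 1263 (2010).

[3] J. Liu and L. Zhang, *Large-gap asymptotics for β-ensembles*, arXiv:2612.43767.

[4] T. Xu, *Gap probabilities for the circular β-ensemble*, arXiv:2612.48946.

[5] A. G. Aronov, V. E. Kravtsov and I. V. Lerner, *The level spacing distribution near the Anderson transition*, arXiv:cond-mat/9402027.

[6] V. E. Kravtsov and I. V. Lerner, J. Phys. A **28**, 3623 (1995).

[7] F. Evers and A. D. Mirlin, Rev. Mod. Phys. **80**, 1355 (2008).

[8] J. Boursier, *Decay of correlations and thermodynamic limit for the circular Riesz gas*, arXiv:2209.00396.

[9] T. Leblé and S. Serfaty, Invent. Math. **210**, 645 (2017).

[10] M. Lewin, E. H. Lieb and R. Seiringer, arXiv:1903.04046; M. Jex, M. Lewin and P. Madsen, arXiv:2310.18028.

[11] A. Prékopa, Acta Sci. Math. (Szeged) **34**, 335 (1973); C. Borell, Ark. Mat. **12**, 239 (1974); H. J. Brascamp and E. H. Lieb, J. Funct. Anal. **22**, 366 (1976).

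[12] R. K. Getoor, Trans. Amer. Math. Soc. **101**, 75 (1961); N. S. Landkof, *Foundations of Modern Potential Theory* (Springer, 1972); C. Bucur, Commun. Pure Appl. Anal. **15**, 657 (2016).

[13] J. Boursier, *Optimal local laws and central limit theorem for the circular Riesz gas*, arXiv:2112.05881.

[14] Y. R. Pei, *Uniform displacement bounds and Gibbs limits for periodic one-dimensional Riesz gases*, arXiv:2609.28503.

[15] A. J. Stam, Inform. Control **2**, 101 (1959).

[16] J. Lehec, Ann. Inst. H. Poincaré Probab. Statist. **49**, 885 (2013).
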